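\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Sharp Regularity Threshold for Robust Stabilization\\
of a Flexible Beam with an Attached Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hinged Euler--Bernoulli beam with variable coefficients and no natural damping is controlled by a spring-mass shaker and finitely many piezo actuators. The actuator shapes are of class $C^4$ and vanish near the ends and near the shaker. We ask whether a fixed set of actuators can retain strong asymptotic stability when the density of a smooth beam is slightly perturbed in $C^{2,\omega}$, where $\omega$ is a concave modulus of continuity. This is possible if and only if $\int_0^1\omega(s)^2s^{-2}ds<\infty$, so the critical H\"older order is $5/2$. If the integral diverges then, for any number of actuators, arbitrarily small perturbations create a mode that no control can affect. If it converges, two actuators of a special oscillating shape stabilize every beam of a prescribed bounded class. A single actuator, or any number of $C^\infty$ actuators, fails under perturbations that are small even in $C^\infty$.
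\end{abstract}

\section{Introduction}

Collocated velocity feedback is attractive for flexible structures because it dissipates energy whatever the mass and stiffness distributions are. Whether it dissipates \emph{all} the energy is a finer question. The answer depends on infinitely many mode shapes, while the actuators are made once, for a structure that is known only approximately.

We study this question for the model of Kalosha and Zuyev~\cite{KZ}, which describes the experiment~\cite{DSK}. A beam of length $l$ has linear density $\rho(x)$ and bending stiffness $\sigma(x)=E(x)I(x)$. A shaker of mass $m>0$ and stiffness $\varkappa>0$ is attached at $l_0\in(0,l)$. The deflection $w(x,t)$ satisfies
\begin{equation}\label{Osc}
\rho\ddot w+(\sigma w'')''=\sum_{j=1}^k\psi_j''(x)M_j\quad(x\ne l_0),\qquad
w=w''=0\quad\text{at }x=0,\ l.
\end{equation}
At $l_0$, the functions $w,w',w''$ are continuous and
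\begin{equation}\label{IC}
(m\ddot w+\varkappa w)\big|_{x=l_0}=(\sigma w'')'\big|_{x=l_0-0}-(\sigma w'')'\big|_{x=l_0+0}+F.
\end{equation}
The variable stiffness is written in divergence form, as in~\cite{KZB}. The feedback of~\cite{ZK2013,KZ} is
\begin{equation}\label{Ctrl}
M_j=-\alpha_j\int_0^l\psi_j''\dot w\,dx,\qquad F=-\alpha_0\dot w(l_0,t),\qquad \alpha_0,\dots,\alpha_k>0 .
\end{equation}
A \emph{layout} consists of the point $l_0$ and real shape functions satisfying the assumptions of~\cite{KZ}:
\begin{equation}\label{Adm}
\psi_j''\in C^2[0,l],\qquad \supp\psi_j\cap\{0,l_0,l\}=\emptyset,\qquad j=1,\dots,k.
\end{equation}
The word ``actuator'' will refer to the $k$ piezo actuators; the shaker is always present. A \emph{beam} is a pair $(\rho,\sigma)$ of positive functions in $C^2[0,l]$. It is \emph{smooth} if both belong to $C^\infty[0,l]$.

The main theorem of~\cite{KZ} gives a modal condition for strong asymptotic stability of \eqref{Osc}--\eqref{Ctrl} when $\rho$ and $\sigma$ are constant. Can the conclusion be extended, for at least one layout, to all nearly uniform beams? {\em We determine for which moduli of continuity of $\rho''$ this is possible, and how many actuators it takes.}

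Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and concave, vanishing only at $0$. Put
\[
\|\rho\|_{2,\omega}=\|\rho\|_{C^2}+\sup_{x\ne y}\frac{|\rho''(x)-\rho''(y)|}{\omega(|x-y|)} .
\]
The answer depends on the condition
\begin{equation}\label{Dini}
\int_0^1\frac{\omega(s)^2}{s^2}\,ds<\infty .
\end{equation}
For $\omega(s)=s^\gamma$, it means $\gamma>1/2$.

Earlier results are discussed in Section~\ref{sec_Rel}. Section~\ref{sec_Aux} contains the operator setting and uniform estimates of the modes. The counterexamples are constructed in Section~\ref{sec_Loss}, and the actuators showing that they are optimal in Section~\ref{sec_Rob}.

The contributions of the paper are as follows:
\begin{itemize}
\item if \eqref{Dini} fails then, for every layout and every smooth beam, a smooth change of density with arbitrarily small norm $\|\cdot\|_{2,\omega}$ makes the system impossible to stabilize by any control law (Theorem~\ref{th_1});
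\item if $k\le1$, or if all $\psi_j$ are of class $C^\infty$, such a change can be made small in any $C^N$ norm (Theorem~\ref{th_1});
\item if \eqref{Dini} holds, two fixed actuators and the feedback~\eqref{Ctrl} stabilize all beams with given positive lower bounds on $\rho,\sigma$ and given upper bounds on $\|\rho\|_{2,\omega}$, $\|\sigma\|_{C^2}$ (Theorem~\ref{th_2}).
\end{itemize}

\section{Related Work}\label{sec_Rel}

Lyapunov stability of \eqref{Osc}--\eqref{Ctrl} is established in~\cite{ZK2013}. For constant coefficients, the spectrum is analyzed in~\cite{KZB} and asymptotic stability in~\cite{KZ}. The reduction of strong stability to a modal condition is classical~\cite{Ben,AB,LV}, and our Lemma~\ref{le_crit} is an instance of it.

For a uniform beam, the dependence of controllability and decay on the arithmetic of the actuator position is studied in~\cite{T,AT}. Decay rates are derived from lower bounds on modal coefficients in~\cite{CPSST,ZK2024}. In these results the structure is fixed.

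Modal nondegeneracy conditions often hold generically; see, e.g.,~\cite{PS}. It is known that they need not be open. This is pointed out, for the coupling interval of a wave-heat cascade, in~\cite[Remark~15]{LPT}.

The closest positive results known to us are those of Paunonen~\cite{P11,P12}. There, strong and polynomial stability are shown to persist under perturbations of the generator, in particular of finite rank, that are small in suitable graph norms. A change of density alters the principal part of the generator and is not of this kind.

The closest negative result is that of Castro and Zuazua~\cite{CZ}. They use rough oscillating densities to concentrate waves and destroy observability inequalities for a string. Our densities are smooth, our modes are not concentrated, and the property that is lost is approximate controllability.

Several of our tools are borrowed. Prescribing an eigenfunction and reading off the coefficient goes back to von Neumann and Wigner~\cite{NW}. Lemma~\ref{le_pos} is the positivity argument of Leighton and Nehari~\cite{LN}. Lemma~\ref{le_as} is a uniform version of standard asymptotics (cf.~\cite{Guo}). Our actuator profile is a chirp, in the spirit of the Hardy--Littlewood examples of continuous functions with large Fourier coefficients~\cite[Ch.~V]{Zyg}.

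We are not aware of an earlier result that identifies the coefficient regularity, or the number of fixed actuators, needed for robust strong stabilization of such a system.

\section{Auxiliary Results}\label{sec_Aux}

Let $V=H^2(0,l)\cap H^1_0(0,l)$ and $H=L^2(0,l)\times\mathbb C$, with
\[
\|u\|_V^2=\int_0^l\sigma|u''|^2dx+\varkappa|u(l_0)|^2,\qquad
\|(v,q)\|_H^2=\int_0^l\rho|v|^2dx+m|q|^2 .
\]
The map $u\mapsto(u,u(l_0))$ embeds $V$ densely and compactly in $H$. Let $A_0$ be the positive self-adjoint operator in $H$ with quadratic form $\|\cdot\|_V^2$. The state space $X=V\times H$ is that of~\cite{KZ}, with the shaker displacement identified with $u(l_0)$. For $\xi=(u,(v,q))$ and $y=(F,M_1,\dots,M_k)$, equations \eqref{Osc}--\eqref{IC} read $\dot\xi=A\xi+By$, where
\[
A=\begin{pmatrix}0&\Id\\-A_0&0\end{pmatrix},\qquad
B^*\xi=\Big(q,\int_0^l\psi_1''v\,dx,\dots,\int_0^l\psi_k''v\,dx\Big).
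\]
The operator $A$ is skew-adjoint with compact inverse, and $B$ is bounded. Hence the closed-loop operator $\tilde A=A-B\diag(\alpha_j)B^*$ has compact resolvent and generates a contraction semigroup. The closed loop is \emph{strongly asymptotically stable} if $e^{t\tilde A}\xi\to0$ for every $\xi\in X$.

A \emph{mode} of the beam with \emph{frequency parameter} $\mu>0$ is a real solution $u\not\equiv0$ of the problem without the shaker:
\begin{equation}\label{Mode}
(\sigma u'')''=\mu^4\rho u\quad\text{on }[0,l],\qquad u=u''=0\quad\text{at }x=0,\ l .
\end{equation}
We call it \emph{hidden} if $u(l_0)=0$ and $\int_0^l\psi_j''u\,dx=0$ for all $j$.

\begin{lemma}\label{le_crit}
If there is no hidden mode, the closed loop is strongly asymptotically stable. If there is one, then for some initial state no locally integrable control $y(t)$ gives $\xi(t)\to0$.
\end{lemma}

\begin{proof}
Let $u$ be hidden. Since $u(l_0)=0$, we have $A_0u=\mu^4u$. Thus $\xi_*=(u,(i\mu^2u,0))$ satisfies $A\xi_*=i\mu^2\xi_*$ and $B^*\xi_*=0$. Therefore $|\langle\xi(t),\xi_*\rangle_X|$ is constant for every control.

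Conversely, let $\tilde A\xi=i\lambda\xi$ with $\lambda\in\mathbb R$, $\xi\ne0$. From $\Re\langle\tilde A\xi,\xi\rangle_X=0$ we get $B^*\xi=0$, so $A\xi=i\lambda\xi$ and $\lambda\neq0$. Then $(v,q)=i\lambda(u,u(l_0))$, whence $u(l_0)=0$ and $\int\psi_j''u\,dx=0$. The equation $A_0u=\lambda^2u$ is now the weak form of~\eqref{Mode}, so $\Re u$ or $\Im u$ is a hidden mode. Without hidden modes, $\tilde A$ therefore has no spectrum on $i\mathbb R$. A bounded semigroup whose generator has this property is strongly stable~\cite{AB,LV}.
\end{proof}

In the variables $U=(U_0,\dots,U_3)=(u,u',\sigma u'',(\sigma u'')')$, problem \eqref{Mode} becomes
\begin{equation}\label{Sys}
U_0'=U_1,\quad U_1'=U_2/\sigma,\quad U_2'=U_3,\quad U_3'=\mu^4\rho U_0,\qquad U_0=U_2=0\ \text{ at }0,\ l.
\end{equation}

\begin{lemma}\label{le_pos}
Let $\rho,\sigma$ be positive and continuous, $\mu>0$, and let $U\not\equiv0$ be a real solution of~\eqref{Sys}. Then $U_1(0)U_3(0)<0$, and $U_2,U_3$ have no common zero in $(0,l)$.
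\end{lemma}

\begin{proof}
Suppose that all components of $U(x_1)$ are nonnegative for some $x_1<l$. Then all terms of the Picard series started at $x_1$ are nonnegative on $[x_1,l]$. Since $U(x_1)\ne0$ and the coupling is cyclic, $U_0(l)>0$, a contradiction. The same applies to $-U$. This proves the first claim and excludes a common zero at which $U_0U_1\ge0$. The reflection $x\mapsto l-x$ changes the signs of $U_1,U_3$ and excludes the case $U_0U_1<0$.
\end{proof}

Introduce
\[
\eta=(\rho/\sigma)^{1/4},\qquad \Phi(x)=\int_0^x\eta,\qquad L=\Phi(l),\qquad a=(\sigma\eta^3)^{-1/2},
\]
\[
(d_0,d_1,d_2,d_3)=a\,(1,\eta,\sigma\eta^2,\sigma\eta^3),\qquad Y_j=\frac{U_j}{\mu^jd_j}.
\]
By Lemma~\ref{le_pos}, the eigenvalues of \eqref{Mode} are simple, and each mode has a unique multiple with $Y_1(0)-Y_3(0)=2$. We call it \emph{normalized}. It satisfies $|Y_1(0)|+|Y_3(0)|=2$.

Let $\mathcal B(R)$ be the set of beams with $\rho,\sigma\ge1/R$ and $\|\rho\|_{C^2},\|\sigma\|_{C^2}\le R$. By the Rayleigh quotient, $\mu^4\ge R^{-2}(\pi/l)^4$ on this set. Below, $c$ and $C$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$.

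\begin{lemma}\label{le_as}
Uniformly over $x\in[0,l]$ and all normalized modes of all beams in $\mathcal B(R)$,
\begin{equation}\label{As}
Y_j(x)=\sin\big(\mu\Phi(x)+j\pi/2\big)+O(1/\mu),\qquad j=0,\dots,3.
\end{equation}
Moreover, $|u''''|\le C\mu^4$, and for each $x_0\in(0,l)$ there is $c=c(R,l,x_0)>0$ such that
\begin{equation}\label{Low}
\mu^{-2}|u''(x_0)|+\mu^{-3}|u'''(x_0)|\ge c .
\end{equation}
\end{lemma}

\begin{proof}
With indices taken modulo $4$, system \eqref{Sys} gives
\begin{equation}\label{Y}
Y_j'=\mu\eta Y_{j+1}-(d_j'/d_j)Y_j .
\end{equation}
For bounded $\mu$, \eqref{As} follows from Gronwall's inequality, so let $\mu$ be large. For $r,s\in\{\pm1,\pm i\}$ put $Z_s=\sum_js^{-j}Y_j$, so that $Y_j=\frac14\sum_ss^jZ_s$. Then
\[
Z'=(\mu\eta D+G)Z,\qquad D=\diag(s),\qquad G_{rs}=-\frac14\sum_j(s/r)^j\frac{d_j'}{d_j}.
\]
The matrix $G$ is bounded in $C^1$. Its diagonal vanishes because $d_0d_1d_2d_3=1$.

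We record a diagonalization step in a form that can be iterated. Suppose that
\begin{equation}\label{Step}
W'=(\mu\eta D+\Delta+\mu^{-p}G)W,
\end{equation}
where $\Delta$ is diagonal and $G$ is any $C^1$ matrix. Set $W=(\Id+\mu^{-p-1}Q)\tilde W$, with $Q_{ss}=0$ and $Q_{rs}=G_{rs}/((s-r)\eta)$ for $r\neq s$. Then $\tilde W$ satisfies \eqref{Step} with $p+1$ in place of $p$ and with
\[
\tilde\Delta=\Delta+\mu^{-p}\diag G,\qquad
\tilde G=(\Id+\mu^{-p-1}Q)^{-1}\big((\Delta+\mu^{-p}G)Q-Q\tilde\Delta-Q'\big).
\]

Let $\mathcal N=\max_{s,x}|Z_s(x)|$. One step, applied to $Z$ with $p=0$ and $\Delta=0$, gives $W=Z+O(\mathcal N/\mu)$ with $W_s'=s\mu\eta W_s+O(\mathcal N/\mu)$. Integrate from $l$ for $s=1$ and from $0$ otherwise. Up to errors $O(\mathcal N/\mu)$,
\[
Z_1=Z_1(l)e^{-\mu(L-\Phi)},\qquad Z_{-1}=Z_{-1}(0)e^{-\mu\Phi},\qquad Z_{\pm i}=Z_{\pm i}(0)e^{\pm i\mu\Phi}.
\]
In particular, $Z_1(0)$ and $Z_{-1}(l)$ are $O(\mathcal N/\mu)$. At both ends $Z_1+Z_{-1}=2(Y_0+Y_2)=0$, so $Z_{\pm1}=O(\mathcal N/\mu)$ everywhere. The normalization gives $Z_{\pm i}(0)=\mp2i$. Hence $\mathcal N\le2+C\mathcal N/\mu$, so $\mathcal N\le3$ and
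\begin{equation}\label{Zi}
Z_i=\overline{Z_{-i}}=-2ie^{i\mu\Phi}+O(1/\mu),\qquad Z_{\pm1}=O(1/\mu).
\end{equation}
This proves~\eqref{As}. The bound on $u''''$ then follows from~\eqref{Mode}.

The left side of \eqref{Low} is at least $c(|Y_2(x_0)|+|Y_3(x_0)|)$, so \eqref{Low} holds for large $\mu$. Suppose that it tends to zero along a sequence with bounded $\mu$. By the Arzel\`a--Ascoli theorem, a subsequence of $(\rho,\sigma,\mu,U)$ converges uniformly. The limit solves \eqref{Sys} with positive continuous coefficients, $U(0)\ne0$ and $U_2(x_0)=U_3(x_0)=0$. This contradicts Lemma~\ref{le_pos}.
\end{proof}

\section{Loss of Stabilizability}\label{sec_Loss}

In this section we hide a high mode in two steps. A slowly varying change of density first moves one of its nodes to the shaker. A rapidly oscillating change then cancels its coupling to all the actuators.

\begin{theorem}\label{th_1}
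Fix a smooth beam $(\rho,\sigma)$ and a layout satisfying~\eqref{Adm}. Let $\mathcal H$ be the set of positive $\tilde\rho\in C^\infty[0,l]$ for which $(\tilde\rho,\sigma)$ has a hidden mode.
\begin{enumerate}
\item[\rm(a)] If \eqref{Dini} fails, then $\inf_{\tilde\rho\in\mathcal H}\|\tilde\rho-\rho\|_{2,\omega}=0$.
\item[\rm(b)] If all $\psi_j$ belong to $C^\infty$, or if $k\le1$, then $\inf_{\tilde\rho\in\mathcal H}\|\tilde\rho-\rho\|_{C^N}=0$ for every $N$.
\end{enumerate}
\end{theorem}

For the first step, take finitely many real $\chi_j\in C^\infty[0,l]$ with $\chi_j(0)=0$. For $\tau=(\tau_j)$ in a small closed ball about the origin, put
\begin{equation}\label{Fam}
\Phi_\tau=\Phi+\sum_j\tau_j\chi_j,\qquad \rho_\tau=\sigma(\Phi_\tau')^4,\qquad L_\tau=\Phi_\tau(l).
\end{equation}
The beams $(\rho_\tau,\sigma)$ lie in one class $\mathcal B(R)$, and their phase functions are $\Phi_\tau$. Let $u_{n,\tau}$ be the $n$-th normalized mode and $\mu_n(\tau)$ its frequency parameter.

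\begin{lemma}\label{le_fam}
The number $\mu_n(\tau)$ and the vector $Y\in C([0,l];\mathbb R^4)$ of $u_{n,\tau}$ depend continuously on $\tau$. For large $n$ there are pairwise distinct numbers $\nu_n\in(\pi/L)\mathbb N$ with $\nu_n\asymp n$ such that, uniformly in $\tau$,
\begin{equation}\label{Frq}
\mu_n(\tau)L_\tau=\nu_nL+O(1/n).
\end{equation}
\end{lemma}

\begin{proof}
The min-max principle gives the continuity of $\mu_n$ and, by comparison with uniform beams, $\mu_n(\tau)\asymp n$. As $\tau\to\tau^*$, any limit point of the bounded vectors $Y(0)$ generates a normalized mode with parameter $\mu_n(\tau^*)$. That mode is unique, so $Y$ is continuous in $\tau$.

By \eqref{As} at $x=l$, the number $\mu_n(\tau)L_\tau$ lies within $O(1/n)$ of a multiple of $\pi$. By continuity, this multiple does not depend on $\tau$ when $n$ is large; call it $\nu_nL$. If $\nu_n=\nu_{n'}$ for two large indices $n\ne n'$, then \eqref{As} and $\rho a^2=\eta$ give
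\[
\int_0^l\rho\,u_{n,0}u_{n',0}\,dx=\int_0^l\eta\sin^2(\nu_n\Phi)\,dx+o(1)=\frac L2+o(1).
\]
This contradicts the orthogonality of the modes.
\end{proof}

The second step is the following exact correction.

\begin{lemma}\label{le_cor}
Let $\rho_n\to\rho$ in $C^\infty[0,l]$. Let $u_n$ be normalized modes of $(\rho_n,\sigma)$ with parameters $\mu_n\to\infty$ and $u_n(l_0)=0$. Put $b_n=\big(\int_0^l\psi_j''u_n\,dx\big)_{j=1}^k$. Then for large $n$ there are $\tilde\rho_n\in\mathcal H$ such that
\begin{equation}\label{Cor}
\|\tilde\rho_n-\rho_n\|_{C^N}\le C_N|b_n|\,\mu_n^N,\qquad N=0,1,2,\dots
\end{equation}
\end{lemma}

\begin{proof}
After discarding some shapes, we may assume that the $\psi_j''$ are linearly independent. If none remain, take $\tilde\rho_n=\rho_n$. Otherwise choose real $\varphi_p\in C_c^\infty(0,l)$ with
\[
\frac5{16}\int_0^l\psi_j''\,\varphi_p\,a^6\,dx=\delta_{jp}.
\]
By \eqref{As}, $u_n=a\sin(\mu_n\Phi_n)+o(1)$ uniformly, where $\Phi_n\to\Phi$ in $C^2$. The function $\sin^6\theta-\frac5{16}$ is a linear combination of $\cos2\theta$, $\cos4\theta$, $\cos6\theta$. One integration by parts therefore shows that $b_n\to0$ and that the matrices $\big(\int\psi_j''\varphi_pu_n^6\,dx\big)_{j,p}$ tend to $\Id$. For large $n$ we can thus find $f=\sum_pc_p\varphi_p$, with real $c_p=O(|b_n|)$, such that
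\[
\tilde u=u_n+fu_n^6
\]
is orthogonal to all $\psi_j''$. This function vanishes at $l_0$ and coincides with $u_n$ near the ends. It satisfies $(\sigma\tilde u'')''=\mu_n^4\tilde\rho_n\tilde u$ with
\begin{equation}\label{NewRho}
\tilde\rho_n=\rho_n+\frac{P-\rho_nfu_n^5}{1+fu_n^5},\qquad
P=\frac{\big(\sigma(fu_n^6)''\big)''}{\mu_n^4\,u_n}.
\end{equation}

The zeros of $u_n$ cause no singularity in $P$. Indeed, in each term of the Leibniz expansion of the numerator, at most four derivatives fall on the six factors $u_n$, so one factor cancels with the denominator. Differentiating \eqref{Y} gives $\|u_n\|_{C^N}\le C_N\mu_n^N$. Hence both $P$ and $fu_n^5$ have $C^N$ norm at most $C_N|b_n|\mu_n^N$. Since $b_n\to0$, the function $\tilde\rho_n$ is smooth and positive for large $n$, and \eqref{Cor} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_1}]
\emph{Part (a).} In \eqref{Fam}, use one function $\chi_0\in C_c^\infty(0,l)$ with $\chi_0(l_0)=1$, whose support is disjoint from all $\supp\psi_j$. Then $L_\tau=L$. By \eqref{As} and \eqref{Frq},
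\[
Y_0(l_0)=\sin\big(\nu_n\Phi(l_0)+\nu_n\tau\big)+O(1/n).
\]
For large $n$, this continuous function of $\tau$ takes both signs on $|\tau|\le\pi/\nu_n$, so it has a zero $\tau^{(n)}$ there. Lemma~\ref{le_cor} applies to the corresponding $\rho_n$, $u_n$, $\mu_n$.

Near $\supp\psi_j$, the coefficients and the phase are unchanged. Using \eqref{Mode}, two integrations by parts and \eqref{As}, we obtain
\[
\mu_n^2\int_0^l\psi_j''u_n\,dx=\int_0^l\Big(\frac{\psi_j''}\rho\Big)''d_2Y_2\,dx
=-\int_0^l\Big(\frac{\psi_j''}\rho\Big)''d_2\sin(\nu_n\Phi)\,dx+O(1/n).
\]
After the substitution $t=\Phi(x)$, the last integrals are Fourier sine coefficients, with distinct indices, of a fixed continuous function on $[0,L]$. By Bessel's inequality, the numbers $\varepsilon_n=\mu_n^2|b_n|$ satisfy $\sum\varepsilon_n^2<\infty$.

Concavity and monotonicity of $\omega$ give $\min(1,ns)\le\omega(s)/\omega(1/n)$. Thus \eqref{Cor} with $N=2,3$ implies
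\[
\|\tilde\rho_n-\rho_n\|_{2,\omega}\le C\,\varepsilon_n/\omega(1/n).
\]
If \eqref{Dini} fails, then $\sum\omega(1/n)^2=\infty$, so the right side tends to zero along a subsequence. Also $\|\rho_n-\rho\|_{2,\omega}\le C\|\rho_n-\rho\|_{C^3}\to0$. This proves (a).

\emph{Part (b), smooth shapes or $k=0$.} Use the same $u_n$. The integration by parts can now be repeated indefinitely, so $b_n=O(\mu_n^{-N})$ for every $N$. The claim follows from~\eqref{Cor}.

\emph{Part (b), $k=1$.} Choose compact intervals $K_1\subset(0,l_0)$ and $K_2\subset(l_0,l)$ covering $\supp\psi_1$, and put $K_0=\{l_0\}$, $K_3=\{l\}$. Fix $x_j\in K_j$. In \eqref{Fam}, take $\chi_0,\dots,\chi_3$ with disjoint supports in $(0,l]$ and $\chi_j=1$ near $K_j$. Then $L_\tau=L+\tau_3$. Near $K_j$ we have $\rho_\tau=\rho$ and $\Phi_\tau=\Phi+\tau_j$.

Fix $N\ge1$ and apply the step \eqref{Step} $N$ times to the vector $Z$ of $u_{n,\tau}$. This is possible because the coefficients are bounded with all their derivatives, uniformly in $\tau$. Writing $\mu=\mu_n(\tau)$, we get
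\[
Z=TW,\qquad T=\Id+O(1/\mu),\qquad W'=(\mu\eta_\tau D+\Delta)W+O(\mu^{-N}),
\]
where $\eta_\tau=\Phi_\tau'$ and $\Delta$ is diagonal and bounded. The steps are local in $x$, so on $K_1\cup K_2$ the matrices $T,\Delta$ depend on $\tau$ only through $\mu$, and do so continuously. The steps also preserve the symmetry $W_{\bar s}=\overline{W_s}$.

Integrating from the ends as in Lemma~\ref{le_as}, we find $W_{\pm1}=O(\mu^{-N})$ on $K_1\cup K_2$. For $x\in K_j$, $j=1,2$, we also have
\[
W_i(x)=W_i(x_j)\exp\int_{x_j}^x(i\mu\eta+\Delta_{ii})+O(\mu^{-N}).
\]
Consequently there are complex numbers $\Gamma_j(\mu)$, not otherwise depending on $\tau$, such that
\begin{equation}\label{Gam}
\int_{K_j}\psi_1''u_{n,\tau}\,dx=\Re\big(\Gamma_j(\mu)W_i(x_j)\big)+O(\mu^{-N}),\qquad j=1,2.
\end{equation}

Write $\Gamma_j(\nu_n)=|\Gamma_j(\nu_n)|e^{i\theta_j}$, put $\theta_0=0$, and define continuous functions of $\tau$ by
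\[
f_0=2Y_0(l_0),\qquad f_j=\Re\big(e^{i\theta_j}W_i(x_j)\big)\quad(j=1,2),\qquad f_3=\nu_n-\mu_n(\tau).
\]
Let $|\tau_3|\le n^{-3/2}$. By \eqref{Frq}, $f_3=\nu_n\tau_3/L_\tau+O(1/n)$. For large $n$, this is $O(n^{-1/2})$ and has the sign of $\tau_3$ when $|\tau_3|=n^{-3/2}$. By \eqref{As} and \eqref{Zi},
\[
f_j=2\sin\big(\theta_j+\nu_n\Phi(x_j)+\nu_n\tau_j\big)+o(1),\qquad j=0,1,2.
\]
For these $j$, let $\tau_j$ range over a subinterval of $[-2\pi/\nu_n,2\pi/\nu_n]$ on which the sine goes from $-1$ to $1$.

On the resulting box, each $f_j$ is negative on the lower $j$-th face and positive on the upper one. By the Poincar\'e--Miranda theorem~\cite{Kul}, continuous functions with this property have a common zero $\tau^{(n)}$. At this point $\mu=\nu_n$, the mode vanishes at $l_0$, and \eqref{Gam} gives $b_n=O(n^{-N})$. Since $\tau^{(n)}\to0$, Lemma~\ref{le_cor} yields $\tilde\rho_n\to\rho$ in $C^{N-1}$. As $N$ is arbitrary, the proof is complete.
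\end{proof}

\begin{remark}
By Lemma~\ref{le_crit}, the obstruction does not depend on $m$, $\varkappa$ or the gains. It also persists if \eqref{Ctrl} is replaced by a nonlinear, time-varying or observer-based law, even one designed with exact knowledge of $\tilde\rho$.
\end{remark}

\section{Robust Asymptotic Stability}\label{sec_Rob}

We now show that the threshold in Theorem~\ref{th_1}(a) and the bound $k\le1$ in Theorem~\ref{th_1}(b) are optimal. Let $\mathcal B_\omega(R)$ consist of the beams in $\mathcal B(R)$ with $\|\rho\|_{2,\omega}\le R$.

\begin{theorem}\label{th_2}
Let \eqref{Dini} hold. There is a profile $\Psi\in C_c^4(\mathbb R;\mathbb C)$, depending only on $\omega$, with the following property. For every $R\ge1$, $l_0\in(0,l)$, $x_0\in(0,l)\setminus\{l_0\}$ and all sufficiently small $\varepsilon>0$, the two real shapes defined by
\begin{equation}\label{Shape}
\psi_1(x)+i\psi_2(x)=\Psi\Big(\frac{x-x_0}\varepsilon\Big)
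\end{equation}
satisfy \eqref{Adm}, and system \eqref{Osc}--\eqref{Ctrl} is strongly asymptotically stable for all beams in $\mathcal B_\omega(R)$ and all positive $m,\varkappa,\alpha_0,\alpha_1,\alpha_2$.
\end{theorem}

A high mode is, to leading order, a sum of two opposite travelling waves of equal amplitude. The profile will respond more strongly to one of them at every wave number, so that the two responses cannot cancel. Condition \eqref{Dini} allows a $C^4$ profile whose response also dominates the error caused by the variation of $\rho''$.

Put $\Omega(\lambda)=\omega(1/\lambda)$. Multiplying $\omega$ by a constant only changes $R$, so by \eqref{Dini} we may assume $\int_1^\infty\Omega^2=1$. For $\lambda\ge1$ define
\[
z(\lambda)=\Big(\int_\lambda^\infty\Omega^2\Big)^{1/4},\qquad h(\lambda)=-z'(\lambda)=\frac{\Omega(\lambda)^2}{4z(\lambda)^3}.
\]
For $t\ge1$, concavity gives $t^{-1}\le\Omega(t\lambda)/\Omega(\lambda)\le1$. Therefore
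\begin{equation}\label{Ratio}
t^{-1/4}\le\frac{z(t\lambda)}{z(\lambda)}\le1,\qquad t^{-2}\le\frac{h(t\lambda)}{h(\lambda)}\le t^{3/4}.
\end{equation}
It also follows that, as $\lambda\to\infty$,
\begin{equation}\label{Size}
\frac1\lambda\le C\Omega(\lambda),\qquad
\lambda h(\lambda)\le4\int_\lambda^{2\lambda}h\le4z(\lambda)\to0,\qquad
\lambda^2h(\lambda)\ge\frac{\Omega(1)^2}{4z(\lambda)^3}\to\infty .
\end{equation}
Let $\Lambda:(0,1]\to[1,\infty)$ be the inverse of $z$, so that $\Lambda'=-1/h(\Lambda)$. Define the continuous function
\[
g(y)=y(1-y)\exp\Big(i\int_y^1\Lambda\Big)\quad\text{for }0<y<1,\qquad g(y)=0\quad\text{otherwise}.
\]

\begin{lemma}\label{le_chirp}
Let $b\in C^1[0,1]$ and $\Theta\in C^2[0,1]$ be real, with $1/K\le b,\Theta'\le K$ and $|b'|,|\Theta''|\le K$. Put $J_\pm=\int_0^1g\,b\,e^{\pm i\lambda\Theta}dy$. Then
\[
|J_-|\le C/\lambda,\qquad |J_+|\ge c\,\Omega(\lambda)z(\lambda)^{-1/2}\qquad\text{for }\lambda\ge\lambda_0,
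\]
where $c,C,\lambda_0$ depend only on $K$ and $\omega$.
\end{lemma}

\begin{proof}
We have $J_\pm=\int_0^1\beta e^{iS_\pm}dy$, where $\beta=y(1-y)b$ and
\[
S_\pm'=\pm\lambda\Theta'-\Lambda,\qquad S_\pm''=\pm\lambda\Theta''+1/h(\Lambda).
\]
On an interval where $S'\ne0$, integration by parts gives
\begin{equation}\label{IBP}
\Big|\int\beta e^{iS}dy\Big|\le2\sup\Big|\frac\beta{S'}\Big|+\int\Big(\frac{|\beta'|}{|S'|}+\frac{|\beta S''|}{|S'|^2}\Big)dy.
\end{equation}
If $|S'|\ge c(\lambda+\Lambda)$ there, the right side is $O(1/\lambda)$, because $\int_0^1|\Lambda'|(\lambda+\Lambda)^{-2}dy\le1/\lambda$. This applies to $S_-$ on $(0,1)$. It also applies to $S_+$ outside the interval
\[
\mathcal D=\{y:\ \lambda/(2K)\le\Lambda(y)\le2K\lambda\}.
\]

It remains to study $S=S_+$ on $\mathcal D$. Write $z=z(\lambda)$ and $h=h(\lambda)$, with $\lambda$ large. By \eqref{Ratio} and \eqref{Size}, on $\mathcal D$ we have $y\asymp\beta(y)\asymp z$ and $S''\asymp1/h$. Moreover, $S'\le-c\lambda$ at the left end of $\mathcal D$ and $S'\ge c\lambda$ at the right end. Thus $S'$ has exactly one zero $y_*\in\mathcal D$, at distance at least $c\lambda h$ from the ends.

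Set $\delta=h(\Lambda(y_*))^{1/2}\asymp h^{1/2}$. By \eqref{Size}, $\delta=o(\lambda h)$ and $\delta=o(z)$. Fix $P\ge1$. For large $\lambda$, the window $|y-y_*|\le P\delta$ lies in $\mathcal D$, and on it $|\Lambda(y)-\Lambda(y_*)|\le CP\delta/h=o(\lambda)$. By \eqref{Ratio} and $\lambda\delta^2\to0$, we get $\delta^2S''\to1$ uniformly on the window. Also $\beta/\beta(y_*)\to1$ there. The window therefore contributes
\[
\beta(y_*)\,\delta\,e^{iS(y_*)}\Big(\int_{-P}^Pe^{it^2/2}dt+o(1)\Big),
\]
uniformly in $b$ and $\Theta$.

On the two remaining parts of $\mathcal D$, the function $S'$ is monotone and $|S'|\ge cP/\delta$. These parts have length $O(z)$, and $\beta=O(z)$ on them. By \eqref{IBP} they contribute at most $Cz\delta/P$, with $C$ independent of $P$.

The modulus of $\int_{-P}^Pe^{it^2/2}dt$ tends to $\sqrt{2\pi}$. Taking first $P$ and then $\lambda$ large, we obtain $|J_+|\ge czh^{1/2}-C/\lambda$. Since $zh^{1/2}=\frac12\Omega(\lambda)z^{-1/2}$, the last term is negligible by~\eqref{Size}.
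\end{proof}

Next we adjust the profile at low wave numbers. Write $\hat f(\nu)=\int_{\mathbb R}f(y)e^{i\nu y}dy$.

\begin{lemma}\label{le_prof}
There is $\Psi\in C_c^4(\mathbb R;\mathbb C)$ such that
\begin{enumerate}
\item[\rm(i)] $\Psi''''-g\in C_c^\infty(\mathbb R)$;
\item[\rm(ii)] $|\hat\Psi(\nu)|>|\hat\Psi(-\nu)|$ for all $\nu>0$;
\item[\rm(iii)] the numbers $\gamma_0=\int\Psi\,dy$ and $\gamma_1=\int y\Psi\,dy$ are linearly independent over $\mathbb R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi_0$ be a fourth primitive of $g$ multiplied by a smooth cutoff equal to $1$ near $[0,1]$. It satisfies (i).

Choose a real even $\zeta\in C_c^\infty(\mathbb R)$ with $\hat\zeta>0$ and $|\nu\hat\zeta(\nu)|<1$. A small positive multiple of $e^{-y^2}(\zeta_0*\zeta_0)$ will do, for any real even nonzero $\zeta_0\in C_c^\infty$. The smooth curve $\hat\Psi_0/\hat\zeta$ has planar measure zero, so it omits some $c_0\in\mathbb C$. Then $\Psi_1=\Psi_0-c_0\zeta$ satisfies (i), and $\hat\Psi_1$ has no real zeros.

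The function $q_1(\nu)=\log|\hat\Psi_1(\nu)/\hat\Psi_1(-\nu)|$ is smooth and odd. We have $\nu^4\hat\Psi_1(\pm\nu)=\hat g(\pm\nu)+O(1/\nu)$. Lemma~\ref{le_chirp} with $b=1$, $\Theta=y$ thus shows that $q_1>0$ on some half-line $[\nu_*,\infty)$. On $[0,\nu_*]$ we have $q_1(\nu)\ge-C\nu$.

Define $\hat\Psi=(1+\nu\hat\zeta)^n\hat\Psi_1$. Since $\nu\hat\zeta$ is the transform of $i\zeta'$, the difference $\Psi-\Psi_1$ belongs to $C_c^\infty$, and (i) is preserved. For $\nu\ge0$,
\[
q(\nu):=\log\Big|\frac{\hat\Psi(\nu)}{\hat\Psi(-\nu)}\Big|
=q_1(\nu)+n\log\frac{1+\nu\hat\zeta(\nu)}{1-\nu\hat\zeta(\nu)}\ge q_1(\nu)+2n\nu\hat\zeta(\nu).
\]
For large $n$, we get $q(\nu)\ge\nu$ on $[0,\nu_*]$ and $q>0$ beyond. This is (ii). Finally, $-2\Im(\gamma_1/\gamma_0)=q'(0)\ge1$, which gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_2}]
Take $\Psi$ from Lemma~\ref{le_prof} and a compact interval $\mathcal I$ whose interior contains $\supp\Psi\cup[0,1]$. Let $\varepsilon\le1$ be so small that $x_0+\varepsilon\mathcal I\subset(0,l)\setminus\{l_0\}$. Then \eqref{Adm} holds. For a normalized mode $u$ of a beam in $\mathcal B_\omega(R)$, put
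\[
J=\frac1\varepsilon\int_0^l(\psi_1+i\psi_2)''u\,dx=\int\Psi(y)\,u''(x_0+\varepsilon y)\,dy,\qquad \lambda=\varepsilon\mu .
\]
By Lemma~\ref{le_crit}, it suffices to show that, for small $\varepsilon$, $J\ne0$ for all such modes. The constants below are independent of $\varepsilon$, the beam and the mode.

\emph{Large $\lambda$.} For a function $f$ on $[0,l]$, write $f_\varepsilon(y)=f(x_0+\varepsilon y)$. Put $p=1/\rho_\varepsilon$, $d=(d_2)_\varepsilon$ and $\Theta=\Phi_\varepsilon/\varepsilon$. Equation \eqref{Mode} gives $u_\varepsilon=\mu^{-4}\varepsilon^{-2}p\,((U_2)_\varepsilon)''$. Integrating by parts four times and using \eqref{As}, we obtain
\begin{equation}\label{High}
\frac{\lambda^4}{\mu^2}J=\int(p\Psi'')''d\,(Y_2)_\varepsilon\,dy=-\int(g\,b+e)\sin(\lambda\Theta)\,dy+O(1/\lambda),
\end{equation}
where
\[
b=pd,\qquad e=d\big(p(\Psi''''-g)+2p'\Psi'''+p''\Psi''\big).
\]
The functions $b,\Theta$ satisfy the bounds of Lemma~\ref{le_chirp} on all of $\mathcal I$, with $K=K(R)$.

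The function $e$ is bounded, is supported in the interior of $\mathcal I$, and has modulus of continuity at most $C\omega$. Indeed, $p''$ has such a modulus because $\|\rho\|_{2,\omega}\le R$, and all other factors are uniformly Lipschitz. The substitution $t=\Theta(y)$ turns $\int e\sin(\lambda\Theta)\,dy$ into $\int_{\mathbb R}e_1(t)\sin\lambda t\,dt$. Here $e_1$ again has modulus at most $C\omega$ and is supported in an interval of bounded length. Hence
\[
\Big|\int e\sin(\lambda\Theta)\,dy\Big|\le\frac12\int_{\mathbb R}|e_1(t)-e_1(t+\pi/\lambda)|\,dt\le C\Omega(\lambda).
\]
Together with \eqref{High}, \eqref{Size} and Lemma~\ref{le_chirp}, this gives
\[
\frac{\lambda^4}{\mu^2}|J|\ge\Omega(\lambda)\big(c\,z(\lambda)^{-1/2}-C\big),\qquad\lambda\ge\lambda_0 .
\]
Since $z(\lambda)\to0$, there is a constant $\lambda_1$ such that $J\ne0$ whenever $\lambda\ge\lambda_1$.

\emph{Bounded $\lambda$.} Suppose that $J=0$ along a sequence of beams and modes with $\varepsilon\to0$. Then $\lambda<\lambda_1$. Passing to a subsequence, we may assume that $\lambda\eta(x_0)\to\nu\ge0$ and $\mu\Phi(x_0)\to\theta$ modulo $2\pi$.

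If $\nu>0$, then $\mu\to\infty$. By \eqref{As},
\[
-\frac{u''(x_0+\varepsilon y)}{\mu^2a(x_0)\eta(x_0)^2}\longrightarrow\sin(\nu y+\theta)\quad\text{uniformly on }\mathcal I.
\]
Hence $e^{i\theta}\hat\Psi(\nu)=e^{-i\theta}\hat\Psi(-\nu)$, which contradicts (ii).

If $\nu=0$, then $\lambda\to0$. Taylor's formula and $|u''''|\le C\mu^4$ give
\[
0=J=\gamma_0u''(x_0)+\varepsilon\gamma_1u'''(x_0)+O(\varepsilon^2\mu^4).
\]
Since $u$ is real, (iii) implies $|u''(x_0)|+\varepsilon|u'''(x_0)|\le C\varepsilon^2\mu^4$. The left side of \eqref{Low} is then at most $C(\lambda^2+\lambda)\to0$, a contradiction. This completes the proof.
\end{proof}

\begin{corollary}
Let $(\rho,\sigma)$ be a smooth beam, for instance the uniform beam of~\cite{KZ}. Let $k_\omega$ be the least number of actuators in a layout \eqref{Adm} for which \eqref{Osc}--\eqref{Ctrl} is strongly asymptotically stable for all densities in some $\|\cdot\|_{2,\omega}$-neighborhood of $\rho$. Put $k_\omega=\infty$ if there is no such layout. Then
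\[
k_\omega=\begin{cases}2&\text{if \eqref{Dini} holds},\\ \infty&\text{otherwise}.\end{cases}
\]
\end{corollary}

\begin{proof}
Theorem~\ref{th_1}(b) with $N=3$ gives $k_\omega\ge2$. If \eqref{Dini} fails, apply Theorem~\ref{th_1}(a). If it holds, a small neighborhood of the beam lies in some $\mathcal B_\omega(R)$, and Theorem~\ref{th_2} applies.
\end{proof}

\begin{remark}
In the H\"older scale $C^{2,\gamma}$, $0<\gamma\le1$, this number is $2$ for $\gamma>1/2$ and infinite for $\gamma\le1/2$. If $\omega(s)=s^{1/2}|\log s|^{-\beta}$ near zero, it is $2$ for $\beta>1/2$ and infinite for $\beta\le1/2$.
\end{remark}

\section{Conclusion}

For the actuator class of~\cite{KZ}, strong asymptotic stability can be extended from the uniform beam to a $C^{2,\omega}$-neighborhood of its density precisely when \eqref{Dini} holds. In that case two actuators are necessary and sufficient, and they cannot both be infinitely smooth. Otherwise neither more actuators nor another control law can help.

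The value $5/2$ comes from the two continuous derivatives of $\psi_j''$ in \eqref{Adm} and from half a derivative supplied by Bessel's inequality. We have not treated other classes of shapes, perturbations of the stiffness alone, or natural damping. Theorem~\ref{th_2} asserts no decay rate, and the best rate that holds uniformly on $\mathcal B_\omega(R)$ is left for further work.

\end{document}
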